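# Frequency Estimation of Packet Streams with Independent Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stream of $n$ packets watched by counters, each of which stores one packet category and can only test categories for equality. It is well known that $k-1$ such counters can deterministically end the stream holding every category that occurs more than $n/k$ times. The counters in that algorithm consult one another at every packet. We ask what remains possible when they cannot communicate at all.

For $k=2$, one counter suffices. We prove that, for every fixed $k>2$, no number of independent counters suffices for all $n$. More precisely, for fixed $\delta>0$ and $2+\delta\le k\le n$, at least $\Omega(k\lg n/\lg(k\lg n))$ deterministic counters are necessary, regardless of their private memory. We also show that $O(k^2\lg^3 n)$ are sufficient. The same ideas remove most of the randomness from reservoir sampling. For fixed $0<\varepsilon<1/2$ and any fixed stream of known length, a single counter using $O(\lg\lg n)$ random bits ends on each category with probability at least its relative frequency minus $\varepsilon$. In this model, that number of bits is best possible up to a constant factor.

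## 1 Introduction

**Problem.** Demaine, López-Ortiz and Munro [4] study a router that can monitor only a few packet categories at a time. Their Algorithm FREQUENT, which goes back to Misra and Gries [13], uses $m$ counters to retain every category of relative frequency above $1/(m+1)$. They prove that no deterministic algorithm does better if categories can only be tested for equality.

The counters of FREQUENT are tightly coupled. A counter adopts a category only if no other counter has it, and it is decremented only if all the other counters are busy with other categories. Without this coupling, the algorithm becomes $m$ copies of the classic majority algorithm [2], all chasing the same candidate.

Must the counters communicate? Suppose that each counter sees the whole stream and runs its own deterministic program, but learns nothing about the others. Two counters then cannot tell that they monitor the same category. A counter that is loyal to a popular category may be wasted on a duplicate, while a counter that abandons it may be discarding the last copy. It is not clear that any reasonable number of such counters can find even a category that makes up 49% of the traffic.

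**Application.** Independent counters model monitoring units that tap one link but share no memory. They also measure two other resources. First, a single counter that uses $\rho$ random bits is the same as $2^\rho$ independent deterministic counters, one for each outcome. Our question therefore asks how much randomness it takes to escape the one-counter lower bound of [4]. Second, independent counters can be run one after another. Any algorithm for them shows how passes can replace storage, with neither randomness nor hashing.

**Our results.** Let $M(n,k)$ be the least number of independent deterministic counters that end every stream of length $n$ monitoring all categories that occur more than $n/k$ times. Thus $M(n,2)=1$. As in the lower bounds of [4], categories can only be tested for equality, and only stored categories can be reported.

1. Without randomization [Section 3]:

   (a) $M(n,k)=O(k^2\lg^3 n)$. An explicit version uses $O(k^2\lg^4 n)$ counters with polylogarithmic memory each, and also estimates frequencies.

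   (b) $M(n,k)=\Omega(k\lg n/\lg(k\lg n))$ for fixed $\delta>0$ and $2+\delta\le k\le n$. In particular, $o(\lg n/\lg\lg n)$ independent counters cannot lower the one-counter threshold of $1/2$ by any constant.

   (c) One stored category and polylogarithmic memory suffice to list the categories above $n/k$ in $O(k^2\lg^4 n)$ passes.

2. With randomization, on streams fixed in advance [Section 4]:

   (a) In the range of 1(b), one counter needs $\Theta(\lg k+\lg\lg n)$ random bits to give every category above $n/k$ a positive probability of being reported.

   (b) For known $n$ and fixed $0<\varepsilon<1/2$, one counter can report each category with probability at least its relative frequency minus $\varepsilon$ using $O(\lg\lg n)$ random bits. At least $(1-o(1))\lg\lg n$ are required.

   (c) With any fixed number $b$ of communicating counters, a bounded number of random bits cannot achieve a fixed threshold below $2^{-b}$.

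**Related work.** The standard deterministic counter algorithms [4, 8, 11, 12, 13] all keep a shared table of distinct candidates. The lower bound of [4] gives only $M(n,k)=\Omega(k)$, with no dependence on $n$. Wang [15] bounds the number of bits needed for deterministic frequency estimates, a resource that our lower bound leaves unlimited. Kallitsis et al. [7] run independent copies of the majority algorithm, but separate the categories by hashing, which equality tests do not permit.

Reservoir sampling [14] and the estimators of Alon et al. [1] use counters that work alone, choosing a position without looking at the data. Such a choice must range over at least $(1-1/k)n$ positions if it is to hit every category above $n/k$. It therefore needs $\Omega(n)$ counters, or $\lg n-O(1)$ random bits. Our bounds are exponentially smaller for fixed $k$. We know of no earlier study of $M(n,k)$.

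Several of our tools are borrowed. Discarding a candidate whose count is small for its age is the principle of Lossy Counting [11], and keeping a few occurrences at each scale recalls the exponential histograms of Datar et al. [3]. We assign positions to counters using the superimposed codes of Kautz and Singleton [9] (see also [5]), much as Linial [10] assigns colors to processors. The treatment of limited independence in Section 4 follows Even et al. [6]. The new ingredients are a thinning rule that a counter can evaluate knowing nothing about the past, and the adversary of Section 3.4.

## 2 Model

We describe in turn the counters, the streams they face, and what they must deliver.

### 2.1 Computation and Storage

A *counter* has a private memory and one slot, which is empty or holds the category that the counter *monitors*. For each packet, the counter learns whether the packet belongs to that category. It then updates its memory, and either keeps its slot unchanged, empties it, or loads the category of the packet. Counters are *independent* if they receive no other information. A *group* of $b$ counters has $b$ slots and one shared memory. One group is the model of [4, Section 2.1.2].

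For our algorithms, we measure private memory in words of $O(\lg n)$ bits. For our lower bounds, memory and computation are unlimited, and each counter may run a different program, which may depend on $n$.

We repeatedly use the following *renaming* property. If a counter currently monitors neither $x$ nor $y$, then exchanging $x$ and $y$ in the rest of the stream changes none of the answers it receives. Its execution is the same, except that $x$ and $y$ are exchanged in its slot.

### 2.2 Network Traffic

Streams are arbitrary, and there is an unlimited supply of categories. The adversary knows all programs. In Section 4 it is *oblivious*: it does not see the random bits.

### 2.3 Guarantees

The *reported* categories are those monitored when the stream ends. As with FREQUENT, these may include infrequent categories. An algorithm *uses $\rho$ random bits* if it reads at most $\rho$ of them in every execution.

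## 3 Worst-Case Bounds for Independent Counters

### 3.1 Overview

Our counters divide up positions in the stream rather than categories. We define a rule under which each position is *live* for some time after it arrives. The rule has three properties:

- A counter that loads a position can tell by itself when that position dies.
- Few positions are live at once.
- Every frequent category has a position that never dies.

A counter holds a position exactly as long as it is live. Thus counters usually abandon even the most popular category, and they agree on the exceptions without communicating. A superimposed code then ensures that some counter is free to load each arriving position.

### 3.2 Thinning the Stream

Let the stream be $a_1,\dots,a_n$. Fix an integer $k\ge2$ and $0<\varepsilon\le1/2$, and put $L=\lceil\lg n\rceil$ and $\alpha=1/(6k)$. Let $c(s,t)$ be the number of occurrences of $a_s$ in positions $s,\dots,t$.

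The *blocks of level $j$* are the sets $\{i2^j+1,\dots,(i+1)2^j\}$. The *deadline* of a block is the last position of the next block of the same level. Let $t_j(s)$ be the deadline of the level-$j$ block containing $s$. Then
$$2^j\le t_j(s)-s<2^{j+1}.$$
Hence the deadlines of a position strictly increase with the level, and only levels $j<L$ have deadlines within the stream.

For each level, define thresholds
$$\tau_{j,0}=0,\qquad \tau_{j,i+1}=\lceil(1+\varepsilon/L)\,\tau_{j,i}+\alpha2^j\rceil .$$
The level-$j$ *grade* of an integer $c\ge0$ is the largest $i$ with $\tau_{j,i}\le c$. The following are immediate.

- (G1) The grade of $c$ is at most $c/(\alpha2^j)$, and is positive if $c\ge\alpha2^j$.
- (G2) If $c'\le c$ have the same grade, then $c-c'\le\varepsilon c/L+\alpha2^j$.
- (G3) If $c\le2^{j+1}$, its grade is $O(\varepsilon^{-1}L\lg k)$.

The next procedure only defines liveness. No counter will run all of it.

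**Algorithm THIN**

For $t=1,\dots,n$:

1. Declare position $t$ live.
2. For each block with deadline $t$, say of level $j$:

   (a) Give each live position $s$ of the block the level-$j$ grade of $c(s,t)$.

   (b) Kill the positions of grade zero.

   (c) Among positions of the block with the same category and the same grade, kill all but the last.

We call Step 2 the *level-$j$ test* of the block. "Live at time $t$" means live after iteration $t$.

**Lemma 1** *Whether $s$ is live at time $t$ depends only on $s$, $t$, and the set of positions in $[s,t]$ at which $a_s$ occurs.*

*Proof.* Use induction on $t$. A test of $s$ involves only the counts and the previous liveness of $s$ and of later occurrences of $a_s$. □

**Lemma 2** *At any time, at most $D=48kL+1$ positions are live, and $O(\varepsilon^{-1}L^2\lg k)$ of them belong to any one category.*

*Proof.* Every position $s<t$ has been tested by time $t$, because $t_0(s)=s+1$. If its latest test had level $j$, then $t_j(s)\le t<t_{j+1}(s)$, so $2^j\le t-s<2^{j+2}$. This range meets at most four level-$j$ blocks.

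Consider one of them, and let $c_y$ count the occurrences of category $y$ in this block and the next. The occurrences of $y$ that pass the test have distinct positive grades. By (G1), there are at most $c_y/(\alpha2^j)$ of them. Because $\sum_yc_y=2^{j+1}$, at most $2/\alpha=12k$ positions of the block pass. Summing over four blocks and $L$ levels, and adding position $t$, gives $D$. The second bound follows in the same way from (G3). □

Keeping the *last* position in Step 2(c) is what makes Lemma 1 true. The danger is that each occurrence of a frequent category is displaced by a later one until nothing is left. We show that the losses form a geometric series, plus a small relative error.

**Lemma 3** *If $x$ occurs $f>4\alpha n$ times, then some occurrence $s$ of $x$ is live at time $n$ and has $c(s,n)\ge(1-\varepsilon)f-n/k$.*

*Proof.* We begin with the standard rising-sun argument. Let $F(t)$ count the occurrences of $x$ among the first $t$ packets, and let $s_0-1$ be the last minimizer of $F(t)-4\alpha t$ over $0\le t\le n$. The value at $n$ exceeds the value at $0$, so $s_0\le n$. The function increases at $s_0$, so $a_{s_0}=x$. Moreover,
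$$F(s_0-1)\le4\alpha n,\qquad c(s_0,t)\ge4\alpha(t-s_0+1)\quad\text{for }s_0\le t\le n. \tag{1}$$

Write $t_j=t_j(s_0)$ and $C_j=c(s_0,\min\{t_j,n\})$. Let $J$ be the least $j$ with $t_j>n$, so that $J\le L$ and $2^J\le2n$. For $j=0,\dots,J$, we find an occurrence $s_j\ge s_0$ of $x$ that lies in the level-$j$ block of $s_0$ and passes all tests of levels below $j$. We also maintain that the number $\lambda_j$ of occurrences of $x$ in $[s_0,s_j)$ satisfies
$$\lambda_j\le(\varepsilon j/L)\,C_j+\alpha2^j. \tag{2}$$

This is trivial for $j=0$. Suppose that we have $s_j$ with $j<J$. Its next test is at time $t_j$. By (1), $C_j\ge4\alpha2^j$, so by (2),
$$c(s_j,t_j)=C_j-\lambda_j\ge C_j/2-\alpha2^j\ge\alpha2^j .$$
Thus $s_j$ receives a positive grade. Let $s_{j+1}\ge s_j$ be the occurrence of $x$ with this grade that passes the test. By (G2),
$$\lambda_{j+1}-\lambda_j=c(s_j,t_j)-c(s_{j+1},t_j)\le\varepsilon C_j/L+\alpha2^j .$$
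Because $C_j\le C_{j+1}$, we obtain (2) for $j+1$.

Finally, $s_J$ faces no further test, and
$$c(s_J,n)\ge(1-\varepsilon)C_J-2\alpha n\ge(1-\varepsilon)f-6\alpha n. \qquad\square$$

These three lemmas also hold for a shorter stream with the same value of $L$.

### 3.3 Assigning Positions to Counters

Let $q\ge DL$ be a power of two. For each position $s$, let $\varphi_s$ be the polynomial over the field $\mathbb F_q$ whose coefficients are the $L$ binary digits of $s-1$. Two of these polynomials agree at fewer than $L$ points. We use one counter for each pair $(\xi,\eta)\in\mathbb F_q^2$.

**Algorithm INDEPENDENT$(\xi,\eta)$**

For $t=1,\dots,n$:

1. If the counter holds a position $s$, simulate iteration $t$ of THIN on the occurrences of $a_s$ from $s$ onward. If $s$ dies, empty the slot.
2. If the slot is empty and $\varphi_t(\xi)=\eta$, load $a_t$. The counter now holds position $t$.

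Step 1 is possible by Lemma 1. The counter stores the position and count of each live occurrence in its simulation.

**Lemma 4** *For each position $s$, there are fewer than $DL$ values of $\xi$ for which counter $(\xi,\varphi_s(\xi))$ fails to load $s$.*

*Proof.* If this counter fails, it holds an earlier position $s'$ that is live at time $s$. Then $\varphi_{s'}(\xi)=\varphi_s(\xi)$. There are fewer than $D$ choices for $s'$, and each accounts for fewer than $L$ values of $\xi$. □

**Theorem 1** *Let $k$ and $1/\varepsilon$ be integers between $2$ and $n$. There are $O(k^2\lg^4n)$ independent deterministic counters, each using $O(\varepsilon^{-1}\lg^2n\lg k)$ words, that report every category occurring $f>n/k$ times. The largest count held for such a category lies between $(1-\varepsilon)f-n/k$ and $f$. If private memory is unrestricted, $O(k^2\lg^3n)$ counters suffice.*

*Proof.* Take the least admissible $q$, so that $q^2=O(k^2L^4)$. By Lemma 4, every position is loaded by some counter, which keeps it as long as it is live. Lemma 3 gives the guarantee, and Lemma 2 gives the memory bound.

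For the last statement, observe that we only need to assign each position a set of eligible counters so that no set is covered by $D$ others. Make each of $m$ counters eligible for each position independently with probability $1/(D+1)$. A given set is covered by at most $D$ given others with probability at most $(1-1/(e(D+1)))^m$. A union bound over $n^{D+1}$ choices shows that $m=O(D^2\lg n)$ suffices. □

**Corollary 1** *A deterministic algorithm that stores one category and $O(\lg^2n\lg k)$ words can list exactly the categories occurring more than $n/k$ times, possibly with repetitions, in $O(k^2\lg^4n)$ passes.*

*Proof.* Run the counters of Theorem 1 in turn, with $\varepsilon=1/2$. After each, spend one more pass counting its candidate exactly. □

### 3.4 Lower Bound

We now show that the number of counters must grow with $n$.

**Theorem 2** *Let $h,r\ge1$ be integers, let $m=hr$, let $0<\varepsilon<1$, and suppose that $n\ge(8m/\varepsilon)^{7r}$. For any $m$ independent deterministic counters, there is a stream of length $n$ in which some unreported category occurs at least $(1-\varepsilon)n/(3h-1)$ times.*

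The idea is clearest for $h=1$. The adversary mixes a target $x$ with a decoy $y$. While some counter stays on $y$, the adversary can ignore it and defeat the others by induction. If instead all counters can be made to give up $y$, the adversary exchanges the two names. The difficulty is to arrange this while both categories keep nearly half of the stream.

Fix $N=3h-1$ *principal* categories, one of which is $x$, and an integer $K\ge8$. A *configuration* specifies the memories and slots of a set of counters. It is *clean* if none of them monitors $x$.

A *word* is a finite sequence of packets. Every word that we append consists of principal categories and *new* ones, meaning categories that have not been used or monitored earlier in the construction. A new category may repeat within the word that introduces it. A *pause* is a word of distinct new categories.

**Lemma 5** *Let $0\le i\le r$, and put $T_i=N(2K^4m^2)^i$ and $\beta_i=(1-8/K)^i/N$. From any clean configuration of $hi$ counters, some nonempty word $w$ of length at most $T_i$ leads to a clean configuration and contains every principal category at least $\beta_i|w|$ times.*

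*Proof.* For $i=0$, list the principal categories once each. Now let $i\ge1$, and put
$$T=T_{i-1},\qquad A=KmT,\qquad B=KmA .$$

Let $H$ be a set of $h$ counters, and suppose that no counter outside $H$ monitors $x$. The induction hypothesis, applied to the counters outside $H$, supplies a word of length at most $T$. We call it a *piece ignoring $H$*. We assemble $w$ from pieces and other packets, and call the other packets *waste*. It suffices to obtain a clean configuration with waste at most $8|w|/K$ and with $0<|w|\le2K^2B=T_i$.

A counter is *patient* if it monitors a category and would keep it throughout the next $B$ packets, were none of them in that category. A *trap* is a word of length at most $2A$, not containing $x$, that leaves some counter patient on one of the word's new categories. The adversary uses the following subroutine, starting from a clean configuration.

**Procedure EXTEND$(\Lambda)$**

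1. Send a pause of length $A$.
2. While fewer than $\Lambda$ packets have been sent:

   (a) If a trap exists, send it, followed by a pause of length $A$.

   (b) Otherwise, if fewer than $h$ counters are patient, *stop early*.

   (c) Otherwise, choose a set $H$ of $h$ patient counters and a piece $p$ ignoring $H$. If every counter in $H$ would keep its category throughout $p$, send $p$. If not, send $p$ with $x$ replaced by a new category, count these packets as waste, and call the step *spoiled*.

Every step leaves a clean configuration. Let $v$ be the word sent. For $\Lambda\ge A$ we have $|v|\le\Lambda+B$. We claim that
$$\operatorname{waste}(v)\le4|v|/K+B. \tag{3}$$

*Cost of traps.* Credit each trap to a counter that it leaves patient on a new category. That category never occurs after the trap, so the counter keeps it for the next $B$ packets. Hence traps credited to one counter end at least $B$ packets apart. There are at most $m(|v|/B+1)$ executions of Step 2(a), each of length at most $3A$. Together with Step 1, they waste at most $3|v|/K+4mA\le3|v|/K+B$ packets.

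*Cost of spoiled steps.* Consider a spoiled step that begins after packet $t$ of $v$. By renaming, some counter in $H$ gives up its category $y$ during this step. The counter was patient and $|p|\le B$, so $y$ occurs in $p$ and is therefore principal. We show that the counter has monitored $y$ continuously for at least the last $A$ packets.

Suppose instead that it began monitoring $y$ at a packet $s>t-A$. Because $y$ is principal, $s$ is not in a pause. It is not in a trap, because a trap is followed by $A$ further packets. So $s$ lies in an execution of Step 2(c), which began after some packet $t_0$ with $t-t_0\le A+T\le2A$. No trap existed at time $t_0$.

Now take packets $t_0+1,\dots,t$. Replace $x$ by a new category throughout, and replace $y$ by another new category $z$ from packet $s$ onward. Our counter did not monitor $x$ at time $t_0$, nor $y$ at time $s-1$. By renaming, the modified word leaves it patient on $z$. This word is a trap at time $t_0$, a contradiction.

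Thus each spoiled step ends a period, covering at least $A$ packets of $v$, during which one counter monitored one category. The periods of a counter are disjoint, so there are at most $m|v|/A$ spoiled steps. They waste at most $mT|v|/A=|v|/K$ packets, which proves (3).

*First phase.* Run EXTEND$(KB)$. If it does not stop early, then by (3) at most a $5/K$ fraction of its word is waste, and we are done.

Otherwise, append a pause of length $B$, and call the whole word $w_0$. It has length at most $(K+1)B$ and waste at most $6B$. During the pause, every counter that was not patient gives up its category, and no principal category can be loaded. Hence at most $h-1$ principal categories are monitored after $w_0$. The set $S$ of unmonitored principal categories contains $x$, and
$$|S|\ge N-(h-1)=2h .$$

*Second phase.* Fix any set $H_0$ of $h$ counters. Starting after $w_0$, concatenate pieces ignoring $H_0$ until their total length is at least $KB$. Call the result $u$, so that $|u|\le(K+1)B$. Let $u'$ be $u$ with $x$ replaced by one new category.

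The configuration after $w_0u'$ is clean. The counters outside $H_0$ do not monitor $x$ after $w_0u$. By renaming, *they have the same configuration after $w_0u$ as after $w_0u'$*. Run EXTEND$(K^2B)$ after $w_0u'$, and let $v$ be the word it sends.

If it does not stop early, take $w=w_0u'v$, which leads to a clean configuration. Counting all of $u'$ as waste and using $|v|\ge K^2B$,
$$\operatorname{waste}(w)\le6B+(K+1)B+4|v|/K+B\le6|w|/K .$$

If it stops early, let $\pi$ be a pause of length $B$, and consider $w_0uv\pi$, with the original $u$. The counters outside $H_0$ process $v\pi$ exactly as they would after $w_0u'$. Fewer than $h$ of them are patient after $v$, so fewer than $h$ of them monitor a principal category after $\pi$. Including $H_0$, at most $2h-1$ counters do so. Therefore some $y\in S$ is unmonitored at the end.

Obtain $w$ from $w_0uv\pi$ by exchanging $x$ and $y$ in $uv$. (If $y=x$, nothing changes.) Neither category is monitored after $w_0$, so by renaming, $w$ leads to a clean configuration. The exchange preserves the frequency guarantee of each piece, because that guarantee covers all principal categories. Because $|u|\ge KB$,
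$$\operatorname{waste}(w)\le6B+(4|v|/K+B)+B\le8|w|/K .$$

In every case, $|w|\le(K^2+2K+4)B\le2K^2B$. □

*Proof of Theorem 2.* Take $K=\lceil16r/\varepsilon\rceil\le17m/\varepsilon$, so that $\beta_r\ge(1-\varepsilon/2)/N$. Then
$$2T_r/\varepsilon\le(6m/\varepsilon)\,(2\cdot17^4m^6/\varepsilon^4)^r\le(8m/\varepsilon)^{7r}\le n .$$
Apply Lemma 5 with $i=r$ repeatedly, until fewer than $T_r$ positions remain, and fill those with a pause. The final configuration is clean, and $x$ occurs at least $\beta_r(n-T_r)\ge(1-\varepsilon)n/N$ times. □

**Corollary 2** *For fixed $\delta>0$ and $2+\delta\le k\le n$, we have $M(n,k)=\Omega(k\lg n/\lg(k\lg n))$.*

*Proof.* Fix $0<\varepsilon\le1/2$ with $(1-\varepsilon)(2+\delta)>2$. Let $h$ be the largest integer with $3h-1<(1-\varepsilon)k$. Then $h\ge1$ and $k/10\le h\le k$. Put
$$r=\left\lfloor\frac{\lg n}{7\lg(8k\lg n/\varepsilon)}\right\rfloor .$$
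If $r\ge1$, then $hr\le k\lg n$, so Theorem 2 applies and gives $M(n,k)>hr$. If $r=0$, the claimed bound is $\Omega(k)$ at most. It holds because $\lfloor k/2\rfloor$ different categories can each occur more than $n/k$ times. □

## 4 Sampling with Few Random Bits

### 4.1 Overview

A counter that uses $\rho$ random bits is a random choice among $2^\rho$ deterministic counters, and conversely. Theorem 1 and Corollary 2 therefore give the following.

**Theorem 3** *Fix $\delta>0$ and let $2+\delta\le k\le n$. Consider one counter that must, on every stream of length $n$, report each category occurring more than $n/k$ times with positive probability. The least number of random bits it can use is $\lceil\lg M(n,k)\rceil=\Theta(\lg k+\lg\lg n)$, and is at least $(1-o(1))\lg(k\lg n)$.*

A randomly chosen counter from Theorem 1 may succeed only rarely. We now raise the success probability almost to that of a uniformly random packet. The algorithm cuts the stream into windows, tries a different counter in each, and keeps a surviving position with probability proportional to the number of packets it represents.

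### 4.2 Algorithm

Let $k=2^\lambda\ge2$, and run THIN with $\varepsilon=1/k$. Let $q$ be the least power of two that is at least $kDL$. Put $R=\lambda q$ and $d=8\lambda$, and let $W$ be the least power of two that is at least $kR$. Assume for now that $n\ge kW$. Divide the stream into $W$ windows of length $T=\lfloor n/W\rfloor$, ignoring the remainder.

The *weight* of a position $s$ that is live at the end of a window is the number of occurrences of $a_s$ from $s$ up to, but excluding, the next live occurrence. If there is none, we count to the end of the window. A counter holding $s$ knows this weight from its simulation.

**Algorithm SAMPLE**

1. Choose a starting window uniformly at random.
2. Choose $R$ seeds $(\xi,\eta,\zeta)\in\mathbb F_q\times\mathbb F_q\times\{1,\dots,q\}$, uniform and $d$-wise independent.
3. For each seed in turn, while windows remain:

   (a) Run INDEPENDENT$(\xi,\eta)$ afresh on the next window.

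   (b) If it ends holding a position of weight at least $\zeta T/q$, *accept*: keep that category until the stream ends.

**Theorem 4** *For known $n$ and $0<\varepsilon<1/2$, there is a counter using $O(\lg(1/\varepsilon)\cdot(\lg\lg n+\lg(1/\varepsilon)))$ random bits that, on every stream, reports each category occurring $f$ times with probability at least $f/n-\varepsilon$. For fixed $\varepsilon$, every such counter uses at least $(1-o(1))\lg\lg n$ random bits.*

*Proof.* The lower bound is Theorem 3 with $k=1/\varepsilon$. For the upper bound, we show that SAMPLE achieves $f/n-8/k$, and take $k$ to be the least power of two that is at least $8/\varepsilon$.

The seeds are the values at $R$ points of a random polynomial of degree less than $d$ over $\mathbb F_{q^3}$. Thus SAMPLE uses $\lg W+3d\lg q=O(\lg k\cdot\lg(kL))$ bits. If $n<kW$, we instead use $\lceil\lg(kn)\rceil=O(\lg(kL))$ bits to choose a position directly, each with probability at least $(1-1/k)/n$.

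First consider one trial, on a window $i$ containing $f_i$ occurrences of $x$. By Lemma 4, each position live at the end of the window is held with probability between $(1-1/k)/q$ and $1/q$. If it is held and has weight $\omega$, it is accepted with probability between $\omega/T-1/q$ and $\omega/T$.

All the weights sum to at most $T$, so the trial accepts with probability at most $1/q$. By Lemma 3, the weights of $x$ sum to at least $f_i-2T/k$; this is trivial when that lemma does not apply. There are at most $D\le q/k$ live positions. Hence the probability $p_i$ that the trial accepts $x$ satisfies
$$f_i/T-4/k\le qp_i\le1. \tag{4}$$

Next fix the starting window, and regard each trial's outcome as a function of its seed, whether or not the trial is reached. Consider a trial preceded by $j<R$ others, and condition on its seed. The earlier acceptance events remain $(d-1)$-wise independent. Let $S_l$ be the $l$th elementary symmetric polynomial in their probabilities.

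Because $d$ is even, the Bonferroni inequalities show that none of these events occurs with probability at least $\sum_{l<d}(-1)^lS_l$. Applied to fully independent events, they also show that $\sum_{l\le d}(-1)^lS_l\ge(1-1/q)^j$. Moreover, $S_d\le\lambda^d/d!\le(e/8)^{8\lambda}\le k^{-8}$. The trial is therefore reached with conditional probability at least $(1-1/q)^j-k^{-8}$.

For a window $i\ge R$, each of the starting windows $i,i-1,\dots,i-R+1$ has probability $1/W$. Consequently,
$$\Pr\{x\text{ is accepted}\}\ \ge\ \frac1W\sum_{i=R}^{W}p_i\sum_{j=0}^{R-1}\Big((1-1/q)^j-k^{-8}\Big)\ \ge\ \Big(1-\frac2k\Big)\frac1W\sum_{i=R}^Wqp_i ,$$
because the inner sum is at least $q(1-e^{-\lambda}-\lambda k^{-8})$.

Windows $R,\dots,W$ omit at most $RT+W\le2n/k$ packets, and $WT\le n$. By (4), the quantity $\frac1W\sum_{i\ge R}qp_i$ lies between $f/n-6/k$ and $1$. The probability is thus at least $f/n-8/k$. □

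### 4.3 Lower Bound for Groups

Allowing a few counters to communicate does not remove the dependence on $n$. The next theorem implies that a group of $b$ counters with a bounded number of random bits has, on some long stream, no chance of reporting a category of relative frequency nearly $2^{-b}$.

**Theorem 5** *For all $b,m\ge1$ and $0<\varepsilon<1$, there is an $n_0$ with the following property. For any $n\ge n_0$ and any $m$ independent deterministic groups of $b$ counters, some stream of length $n$ has an unreported category that occurs at least $(1-\varepsilon)n/2^b$ times.*

*Proof.* The case $b=1$ is Theorem 2 with $h=1$. For $b>1$, let $\ell$ be a length for which the theorem holds with parameters $b-1$, $m$ and $\varepsilon/3$. Put $T=\lfloor n/\ell\rfloor$, and fix a set $Z$ of $\ell$ categories. We may assume that a group never stores a category twice.

We construct *templates* $U_1,\dots,U_\ell$ of length $T$. Each consists of at least $(1-\varepsilon/3)T/2$ copies of a placeholder, together with categories that lie outside $Z$ and occur in no other template. Write $U_i(z)$ for $U_i$ with $z$ substituted for the placeholder. We maintain the following invariant: for all $z_1,\dots,z_i\in Z$, every group stores at most $b-1$ members of $Z$ after $U_1(z_1)\cdots U_i(z_i)$.

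To construct $U_i$, consider each group and each sequence $z_1,\dots,z_{i-1}$ after which it stores exactly $b-1$ members of $Z$. Form a single counter that imitates the group from that point, assuming that these $b-1$ categories do not occur. Its slot imitates the group's remaining slot. If the group gives up one of the $b-1$ categories, the imitation empties its slot and halts. There are at most $m\ell^\ell$ such counters. For large $n$, Theorem 2 with $h=1$ gives a word $U_i$ after which none of them monitors the placeholder.

Now let a group read $U_i(z_i)$. The only member of $Z$ that it can load is $z_i$. To end with $b$ members, it must start with $b-1$ members other than $z_i$, keep them throughout, and end storing $z_i$. Its imitation would then monitor the placeholder. Hence the invariant holds.

We can now view each group as reading the stream $z_1,\dots,z_\ell$. The templates are fixed, so its execution on $U_i(z_i)$ is determined by its state and by which stored member of $Z$, if any, equals $z_i$. By the invariant, it acts as a group of $b-1$ counters. By induction and renaming, we can choose $z_1,\dots,z_\ell\in Z$ so that an unreported category occurs at least $(1-\varepsilon/3)\ell/2^{b-1}$ times among them.

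Expand this stream through the templates and pad it with a pause to length $n$. For large $n$ we have $\ell T\ge(1-\varepsilon/3)n$, so the unreported category occurs at least $(1-\varepsilon/3)^3n/2^b\ge(1-\varepsilon)n/2^b$ times. □

## 5 Conclusion

For every fixed threshold below $1/2$, the number of independent counters required lies between $\Omega(\lg n/\lg\lg n)$ and $O(\lg^3n)$. We have not determined the exponent, nor whether the dependence on $k$ is nearly linear or nearly quadratic.

Our result for groups is weaker than our result for single counters, both in its threshold and in its rate of growth. We conjecture that $b$ communicating counters need $\Omega(\lg\lg n)$ random bits for every fixed threshold below $1/(b+1)$. The obstacle is the exchange of names in Lemma 5: a group that keeps one slot on a decoy can notice the exchange and react with its other slots.
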